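# Recovering the order of the neurons in a stochastic network with correlated weights: existence of a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network of Faugeras and MacLaurin, $N$ fully connected neurons sit on a ring which shows only through the correlations of the Gaussian synaptic weights. We ask how long the network must be recorded before this ring can be found from the trajectories, when these are handed over in random order. We assume that the covariance of the weights is summable, has a positive spectral density, and correlates adjacent rows in the sense of (H2) below. For recording times $T$ of order $\log N$, the answer (Theorem 5.1) is given by an explicit functional $\mathcal I_T$ of the process-level empirical measure, built from the determinant term of the rate function. If $\mathcal I_T\le(1-\epsilon)\log N$, no estimator finds a positive fraction of the adjacent pairs. If $\mathcal I_T\ge(1+\epsilon)\log N$, an estimator finds all but an arbitrarily small fraction of them. Suppose in addition that the neurons have no intrinsic memory, that the covariance has finite range, and that the equal-time mean-field recursion converges to a linearly stable point. Then the critical time is $\iota^{-1}\log N$ for an explicit constant $\iota$, and reconstruction beyond it takes polynomial time (Theorem 5.2).

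**Résumé. Retrouver l'ordre des neurones dans un réseau stochastique à poids corrélés : existence d'un seuil.** Nous cherchons à reconstruire l'anneau qui porte les $N$ neurones du réseau de Faugeras et MacLaurin à partir de leurs trajectoires, données dans le désordre. Sous les hypothèses (H1) et (H2), et pour des durées d'ordre $\log N$, une transition de type tout ou rien a lieu lorsqu'une fonctionnelle explicite de la mesure empirique franchit $\log N$. Sous l'hypothèse supplémentaire (H3), nous calculons la durée critique et donnons un algorithme polynomial.

## Version française abrégée

La mesure empirique au niveau des processus ne peut être formée que si l'on connaît la place de chaque neurone. Nous supposons que cette information a été perdue. La quantité qui décide si elle peut être retrouvée est l'information spatiale de la définition 2.1. La proposition 2.4 ramène le problème à une famille de modèles gaussiens. Sous le seuil, un dénombrement exclut toute reconstruction partielle (proposition 3.1). Au-dessus, un programme linéaire assemble de courts chemins de neurones (proposition 3.3). Il en résulte le théorème 5.1. Sous (H3), nous suivons les équations de champ moyen jusqu'aux temps logarithmiques, ce qui fournit la constante du théorème 5.2.

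## 1 Introduction

### 1.1 Neural networks with a hidden order

We want to know when the spatial organization of a large random network can be read from its activity.

The mean-field theory of Sompolinsky, Crisanti and Sommers [13] concerns independent weights. So do the large deviation principles of Ben Arous and Guionnet [2] and of Moynot and Samuelides [12], and the use of the rate function for parameter inference by van Meegen, Kühn and Helias [11]. The neurons of a population are then exchangeable under the averaged law, and there is no order to find.

Faugeras and MacLaurin [6, 7, 8] placed the neurons on a ring and let the weights form a stationary Gaussian field. They obtained a large deviation principle for the process-level empirical measure, and a limit law in which distinct neurons remain correlated. Continuous time was treated with Tanré in [9]. To form this empirical measure one must know the position of every neuron. Yet all the weights have the same mean and the same variance, so it is not clear how much the activity reveals about these positions.

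The closest results we know come from the theory of planted structures. Bagaria, Ding, Tse, Wu and Xu [1] recover a hidden Hamiltonian cycle by linear programming. Ding, Wu, Xu and Yang [5] show that almost all of a hidden $2k$-nearest-neighbour graph can be recovered when $k$ times a relative entropy exceeds $\log N$; see [10] for other hidden graphs. In [1, 5] one observes an independent variable for every pair of vertices. Dai, Cullina and Kiyavash [3] align Gaussian databases at thresholds expressed by a mutual information. All-or-nothing transitions and several views are studied in [15, 16]. There the data consist of independent tuples of fixed size.

The network has neither kind of independence. Its trajectories form a single dependent family, whose Gaussian description is in general not Markov along the ring. The covariance in that description is random, and it depends on the very order that we seek. The relevant times also grow with $N$, so the limit theorems of [6, 7] do not apply.

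The question we answer, which to our knowledge has not been asked, is the following. *How long must one record the network in order to tell, from the unordered trajectories alone, which neurons are adjacent?*

### 1.2 Mathematical framework

We use the model of [6]. Let $V_n=\{-n,\dots,n\}$ and $N=2n+1$. We identify $V_n$ with the ring $\mathbb Z/N\mathbb Z$ and measure distances along it. The potentials obey

$$U^j_t=\gamma U^j_{t-1}+\sum_{i\in V_n}J_{ji}f(U^i_{t-1})+\theta^j+B^j_{t-1},\qquad j\in V_n,\quad 1\le t\le T.\tag{1}$$

Here $0\le\gamma<1$, and $f:\mathbb R\to(0,1)$ is an increasing Lipschitz bijection. The families $(U_0^j)$, $(\theta^j)$ and $(B_t^j)$ are i.i.d. with laws $\mu_I$, $\mathcal N(\bar\theta,\theta^2)$ and $\mathcal N(0,\sigma^2)$, where $\sigma>0$. They are independent of each other and of the Gaussian matrix $J$, which satisfies

$$\mathbb EJ_{ij}=\bar J/N,\qquad \operatorname{cov}(J_{ij},J_{i+k,j+l})=\Lambda(k,l)/N\quad(k,l\in V_n).$$

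A tilde denotes a Fourier series, $\tilde r(\omega)=\sum_k r_ke^{-ik\omega}$, in one or two variables. We consider two hypotheses.

**(H1)** $\sum_{k,l}|\Lambda(k,l)|<\infty$, and $\tilde\Lambda(\omega,\varphi)>0$ for all $\omega,\varphi$.

**(H2)** $\sum_l\Lambda(1,l)\cos(l\varphi)\ne0$ for all $\varphi$.

Hypothesis (H1) is in force throughout. Its positivity condition, also used in [9], ensures that the covariance of $J$ is positive definite for large $n$. If $\Lambda(k,l)=\lambda_k\lambda'_l$ satisfies (H1), then (H2) just says that $\lambda_1\neq0$.

Let $\pi$ be an independent uniform permutation of $V_n$. The observer receives the trajectories $Y^{\pi(j)}=U^j$ and looks for

$$E_\pi=\big\{\{\pi(j-1),\pi(j)\}:j\in V_n\big\}.$$

An *estimator* is a set $\hat E$ of pairs which is a measurable function of $Y$. It may use the parameters of the model, but not $J$. The probability $\mathbb P$ covers all the randomness, including the weights.

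For a configuration $u$, extended periodically, the empirical measure $\hat\mu_n(u)$ is the average of the Dirac masses at its $N$ shifts. We write $\hat\mu_n=\hat\mu_n(U)$. We define $v^j\in\mathbb R^T$ by $v^j_t=u^j_t-\gamma u^j_{t-1}-\bar\theta$. As in [6], a stationary measure $\mu$ determines

$$c^\mu_t=\bar J\int f(u^0_{t-1})\,d\mu,\qquad M^{\mu,l}_{st}=\int f(u^0_{s-1})f(u^l_{t-1})\,d\mu,$$

$$K^{\mu,k}=\theta^2\delta_k\mathbf 1\mathbf 1^\top+\sum_{l\in\mathbb Z}\Lambda(k,l)M^{\mu,l}.$$

The determinant term of the rate function of [6] is

$$\Gamma_1(\mu)=-\frac1{4\pi}\int_{-\pi}^{\pi}\log\det\big(\mathrm{Id}+\sigma^{-2}\tilde K^\mu(\omega)\big)\,d\omega .$$

We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_1$ for the trace norm. For $T\times T$ matrices, $(W,W')=T^{-1}\operatorname{tr}(W^\top W')$ and $|W|^2=(W,W)$. Thus $\|W\|_1\le T|W|\le T\|W\|$.

Except in Theorem 5.2, we assume that

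$$A^{-1}\log N\le T\le A\log N\tag{2}$$

for an arbitrary fixed $A$. The integer $n$ is large, and $C,\kappa$ denote positive constants independent of $n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-\kappa N\log N}$.

## 2 The spatial information

We compare the network with a finite family of Gaussian models. This is possible because the averaged density depends on the trajectories in a non-Gaussian way only through a mean and a covariance. Specifying these two objects accurately costs a factor $e^{o(N\log N)}$, whereas our Gaussian estimates will hold w.o.p.

**Definition 2.1.** For a matrix covariance sequence $R=(R^k)$ with positive definite spectral density, set

$$\mathcal I(R)=\frac12\log\det R^0-\frac1{4\pi}\int_{-\pi}^{\pi}\log\det\tilde R(\omega)\,d\omega .$$

The *spatial information* of a stationary measure $\mu$ is the value of $\mathcal I$ at the sequence $\sigma^2\delta_k\mathrm{Id}+K^{\mu,k}$, that is,

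$$\mathcal I_T(\mu)=\Gamma_1(\mu)+\tfrac12\log\det\big(\mathrm{Id}+\sigma^{-2}K^{\mu,0}\big).$$

For a Gaussian process, $\mathcal I(R)$ is the entropy of one site minus the entropy per site. It is unchanged when every $R^k$ is replaced by $WR^kW^\top$ with $W$ invertible.

We first normalize the trajectories. Write $c$ and $M^l$ for $c^\mu$ and $M^{\mu,l}$ at $\mu=\hat\mu_n(u)$. Set

$$\Sigma^k=(\sigma^2\mathrm{Id}+\theta^2\mathbf 1\mathbf 1^\top)\delta_k+\sum_{l\in V_n}\Lambda(k,l)M^l\quad(k\in V_n),\qquad S=\sigma^2\mathrm{Id}+\theta^2\mathbf 1\mathbf 1^\top+M^0,$$

with $\Sigma^k=0$ for $|k|>n$. Round the entries of $c$ and $S$ to multiples of $N^{-3}$, obtaining $\bar c$ and $\bar S$, and put

$$x^j=\bar S^{-1/2}(v^j-\bar c).\tag{3}$$

Both $\bar c$ and $\bar S$ are symmetric functions of the trajectories, so the observer can apply this transformation.

By Bochner's theorem, $M^l=\int e^{-il\varphi}\,\mathsf M(d\varphi)$ for a positive semidefinite matrix measure $\mathsf M$ of total mass $M^0$. Hence

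$$\tilde\Sigma(\omega)=\sigma^2\mathrm{Id}+\theta^2\mathbf 1\mathbf 1^\top+\int\tilde\Lambda_n(\omega,\varphi)\,\mathsf M(d\varphi),$$

where the partial sums $\tilde\Lambda_n$ over $V_n^2$ converge uniformly to $\tilde\Lambda>0$. Moreover $\|S^{-1/2}M^lS^{-1/2}\|\le1$ by the Cauchy–Schwarz inequality.

It follows that, for some fixed $a\in(0,1)$, the sequence $\bar S^{-1/2}\Sigma^k\bar S^{-1/2}$ belongs to the following class $\mathcal C$. Its elements are the sequences of real $T\times T$ matrices, zero outside $V_n$, such that

$$R^{-k}=(R^k)^\top,\qquad a\,\mathrm{Id}\le\tilde R(\omega)\le a^{-1}\mathrm{Id},\qquad\|R^k\|\le b_k:=2\Big(\delta_k+\sum_l|\Lambda(k,l)|\Big).$$

We put $\beta(r)=\sum_{|k|>r}b_k$, which tends to $0$.

For $R\in\mathcal C$, let $\mathbf P_R$ be the centred Gaussian law of $(x^j)_{j\in V_n}$ with $\mathbf E_R[x^j(x^{j+k})^\top]=R^k$ for $k\in V_n$. We write $g_R$ for its density and for its marginal densities. All their covariance matrices have spectrum in $[a,1/a]$. A site $j$ is *tame* if $\|x^j\|^2\le2T/a$. All estimates below are uniform over $\mathcal C$.

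**Lemma 2.2.**

(a) *Let $W,W'$ be Hermitian $m\times m$ matrices with spectra in $[a,1/a]$. Then $|\log\det W-\log\det W'|\le\|W-W'\|_1/a$. If they are real, the relative entropy of $\mathcal N(0,W)$ with respect to $\mathcal N(0,W')$ obeys the same bound, and the two log-densities at $z$ differ by at most $C\|W-W'\|(m+\|z\|^2)$.*

(b) *Let $I\subset V_n$ be the union of sets $I_\alpha$ at mutual distances greater than $r$. If all the sites of $I$ are tame, then*

$$g_R(x^I)\le e^{C_0\beta(r)T\,\#I}\prod_\alpha g_R(x^{I_\alpha}),$$

*where $C_0$ depends only on $a$.*

(c) *Let $z\in\mathbb R^m$ be centred Gaussian with covariance of norm at most $1/a$, and let $q$ be a quadratic form of norm at most $w$. Then $|q(z)-\mathbb Eq(z)|>\zeta m$ has probability at most $2e^{-\kappa m}$, where $\kappa$ depends only on $a,w,\zeta$.*

(d) *Fix $L$, $w$ and $\zeta>0$, and let $q$ be a quadratic form on $(\mathbb R^T)^{L+1}$ of norm at most $w$. Under $\mathbf P_R$, w.o.p., $q(x^{j-L},\dots,x^j)$ is within $\zeta T$ of its mean for all but $\zeta N$ sites $j$. In particular, w.o.p. all but $\zeta N$ sites are tame.*

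*Proof.* For (a), differentiate $\log\det$ along the segment from $W$ to $W'$, and use the explicit formulas for Gaussian densities and relative entropies.

For (b), deleting the blocks between different sets $I_\alpha$ changes the covariance by at most $\beta(r)$ in norm, by Schur's test. Then apply (a).

Statement (c) is Bernstein's inequality, after diagonalization [14].

If (d) fails, the deviations have the same sign on some set of at least $\zeta N/2$ sites. The sum of the corresponding forms has norm at most $(L+1)w$ and deviates by more than $\zeta^2NT/2$. Apply (c) and sum over the $2^N$ sets. ∎

Given a window length $L$, write $x^{[j]}=(x^{j-L},\dots,x^{j-1})$. For $z\in(\mathbb R^T)^L$ and $y\in\mathbb R^T$, define, using the marginals on consecutive sites,

$$\ell_R(z,y)=\log\frac{g_R(z,y)}{g_R(z)g_R(y)},\qquad \mathcal I^L(R)=\mathbf E_R\,\ell_R(x^{[0]},x^0).$$

The function $\ell_R$ is a constant plus a quadratic form of norm at most $1/a$. For every $z$, $y$ and $\lambda$, Markov's inequality gives

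$$\int 1_{\{\ell_R(z,y')\ge\lambda\}}g_R(y')\,dy'\le e^{-\lambda},\qquad\int 1_{\{\ell_R(z',y)\ge\lambda\}}g_R(z')\,dz'\le e^{-\lambda}.\tag{4}$$

We need a form of Szegő's theorem that is uniform in $T$.

**Lemma 2.3.** *We have $\mathcal I^L(R)\le\mathcal I(R)$. For every $\zeta>0$ there is an $L$ such that $\mathcal I^L(R)\ge\mathcal I(R)-\zeta T$ on $\mathcal C$. Moreover,*

$$\mathbf E_R\log\frac{g_R(x)}{\prod_jg_R(x^j)}=N\mathcal I(R)+o(NT).$$

*Proof.* Let $h_m=\log\det(R^{j-i})_{1\le i,j\le m}$. Let $W_{N'}$ be the block circulant matrix defined by $R$ on a ring of odd length $N'\ge N$, with $N'>2m$. Cut this ring into arcs of length $m$ and a remainder.

Deleting the blocks between different arcs changes $W_{N'}$ by at most $2N'T\alpha_m$ in trace norm, where $\alpha_m=\sum_kb_k\min(1,|k|/m)$ tends to $0$. By Lemma 2.2(a),

$$\Big|\frac1{N'}\log\det W_{N'}-\frac{h_m}m\Big|\le CT\Big(\alpha_m+\frac m{N'}\Big).$$

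Letting $N'\to\infty$ shows that $h_m/m$ is within $CT\alpha_m$ of $h=\frac1{2\pi}\int\log\det\tilde R$. Taking $N'=N$ then gives the last assertion.

The increments $h_{m+1}-h_m$ are log-determinants of conditional covariances, so they are nonincreasing. Therefore $h\le h_{L+1}-h_L\le h_{L+1}/(L+1)$. Since $2\mathcal I^L=h_1+h_L-h_{L+1}$ and $2\mathcal I=h_1-h$, the other assertions follow. ∎

We now discretize $\mathcal C$. Partition it according to the entries of the matrices $R^k$ with $|k|\le\sqrt N$, rounded to multiples of $N^{-3}$. Let $\mathcal R\subset\mathcal C$ contain one element of each cell. Two sequences in the same cell satisfy

$$\sum_k\|R^k-R'^k\|\le N^{-2}+2\beta(\sqrt N).\tag{5}$$

To a configuration $u$ we attach $\chi(u)=(\bar c,\bar S,R_u)$, where $R_u\in\mathcal R$ represents the sequence $\bar S^{-1/2}\Sigma^k\bar S^{-1/2}$. Both $\mathcal R$ and the range of $\chi$ have at most $e^{N^{3/5}}$ elements. By (5), the summability of $\Lambda$ and Lemma 2.2(a),

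$$\mathcal I_T(\hat\mu_n(u))=\mathcal I(R_u)+o(T)\quad\text{uniformly in }u.\tag{6}$$

For a fixed value $\chi=(\bar c,\bar S,R)$, define a law $\mathbb P_\chi$ for $(u,\pi)$ as follows. The variables $u_0$, $\pi$ and $x$ are independent. The first two have their original laws, and $x$, defined by (3), has law $\mathbf P_R$.

**Proposition 2.4.** *For every family of events $\mathcal A_\chi$,*

$$\mathbb P\big((U,\pi)\in\mathcal A_{\chi(U)}\big)\le(2/e)^{NT/2}+\exp\big(N^{2/3}+C\beta(\sqrt N)NT\big)\max_\chi\mathbb P_\chi(\mathcal A_\chi).$$

*Proof.* Given $J$, $(\theta^j)$ and $u_0$, the density of $v$ is the product over $j,t$ of the $\mathcal N(0,\sigma^2)$ densities at

$$v^j_t-\sum_iJ_{ji}f(u^i_{t-1})-(\theta^j-\bar\theta).$$

Average over $J$ and $(\theta^j)$ with $u$ fixed. We find that the density of $v$ given $u_0$ is the Gaussian density with mean $c(u)$ at each site and block circulant covariance $\Sigma(u)$, evaluated at $v$. This is the Radon–Nikodym formula of [6].

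Let $Z=(v-c)^\top\Sigma^{-1}(v-c)$. The same formula for the network with parameters $2\sigma^2,2\theta^2,2\Lambda$ replaces $\Sigma$ by $2\Sigma$, and it also defines a probability density. Hence $\mathbb E[2^{-NT/2}e^{Z/4}]=1$, so that $\mathbb P(Z>2NT)\le(2/e)^{NT/2}$.

On $\{Z\le2NT,\ \chi(u)=\chi\}$ we have $\|x\|^2\le CNT$. On this set, replacing $c$ by $\bar c$ changes the log-density by $o(1)$. By (5) and Lemma 2.2(a), replacing the normalized covariance by its representative changes it by at most $o(1)+C\beta(\sqrt N)NT$. It remains to sum over $\chi$. ∎

The next proposition shows that $\log N$ is the relevant time scale.

**Proposition 2.5.** *Assume (H2). There are $\rho,\kappa,C>0$, independent of $A$, such that with probability tending to one*

$$|R_U^1|\ge2\rho\qquad\text{and}\qquad\kappa T\le\mathcal I_T(\hat\mu_n)\le CT.$$

*Proof.* We first show that $\det M^0\ge\kappa^T$ with probability tending to one. Let $\mathbf f_t=(f(U^j_t))_j$, and let $d_t$ be its distance to the span of $\mathbf f_0,\dots,\mathbf f_{t-1}$. Then $\det M^0=\prod_{t<T}(d_t^2/N)$, and $d_0^2/N\to\int f^2d\mu_I>0$.

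For $t\ge1$, write $U_t=m_t+B_{t-1}$. For unit vectors $y,z$, the variance of $\langle y,Jz\rangle$ is at most $N^{-1}\sum|\Lambda|$. The usual net argument therefore gives $\|J\|\le C$ with probability tending to one. Likewise, $(\theta^j)_j$ and all the $B_t$ have norm at most $C\sqrt N$.

Since $\gamma<1$, equation (1) then gives $\|m_t-\gamma^tU_0\|\le C\sqrt N$ for all $t\le T$. Thus, with probability tending to one, at every time at least half of the $m_t^j$ lie in a fixed compact interval. On this interval the variance of $f(m+B_0^0)$ is bounded below.

Condition on $J$, $(\theta^j)$, $U_0$ and $B_0,\dots,B_{t-2}$. Let $\bar{\mathbf f}_t$ be the conditional mean of $\mathbf f_t$. The coordinates of $\xi=\mathbf f_t-\bar{\mathbf f}_t$ are independent, centred and bounded by $1$. If $\Pi$ projects on the span of $\mathbf f_0,\dots,\mathbf f_{t-1},\bar{\mathbf f}_t$, then

$$d_t^2\ge\|\xi\|^2-\|\Pi\xi\|^2,\qquad\mathbb E\|\Pi\xi\|^2\le T.$$

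By the inequalities of Chebyshev and Markov, $d_t^2\ge\sum_j\operatorname{Var}\xi_j-2N^{3/4}$, except with conditional probability $O(N^{-1/2})$. A union bound over $t$ proves the claim.

The arithmetic–geometric mean inequality and $\operatorname{tr}\bar S\le CT$ now give

$$T^{-1}\operatorname{tr}(\bar S^{-1}M^0)\ge(\det M^0/\det\bar S)^{1/T}\ge\kappa.$$

The positive measure $\nu=\operatorname{tr}(\bar S^{-1}\mathsf M)$ therefore has mass at least $\kappa T$, and

$$\operatorname{tr}(\bar S^{-1}\Sigma^1)=\int\sum_{l\in V_n}\Lambda(1,l)\cos(l\varphi)\,\nu(d\varphi).$$

By (H2) and (5), $|R_U^1|\ge T^{-1}|\operatorname{tr}R_U^1|\ge2\rho$ for some $\rho\in(0,1)$.

Finally, let $R\in\mathcal C$, and let $s_i$ be the singular values of $(R^0)^{-1/2}R^1(R^0)^{-1/2}$. Then

$$T\log(1/a)\ge\mathcal I(R)\ge\mathcal I^1(R)=-\tfrac12\sum_i\log(1-s_i^2)\ge\tfrac12a^2T|R^1|^2.$$

We conclude with (6). ∎

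## 3 The Gaussian ring

In this section $x$ has law $\mathbf P_R$ with $R\in\mathcal C$, and the observer receives $y^{\pi(j)}=x^j$. We fix $\epsilon,\eta\in(0,1)$.

### 3.1 Below the threshold

The argument is a typical-set count, as in Shannon's coding theory. For most sites, the preceding window leaves about $Ne^{-\mathcal I(R)}$ candidates for the next neuron. A successful estimator would remove this choice at many sites, and too few permutations would remain.

**Proposition 3.1.** *Suppose that $\mathcal I(R)\le(1-\epsilon)\log N$. For every estimator with at most $N^{1+\epsilon/2}$ pairs, w.o.p. $\#(\hat E\cap E_\pi)<\eta N$. The bound is uniform in the estimator, which may depend on $R$.*

*Proof.* Write $\mathcal I=\mathcal I(R)$. Choose $\zeta>0$ with $(4A+3)\zeta\le\epsilon\eta/8$, and then $L$ as in Lemma 2.3. Put

$$\lambda=\mathcal I-2\zeta T,\qquad\Theta=Ne^{-\mathcal I+3\zeta T}\ge N^\epsilon,\qquad\mathcal N_j=\{i\text{ tame}:\ell_R(x^{[j]},x^i)\ge\lambda\}.$$

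Call $j$ *regular* if $j\in\mathcal N_j$ and $\#\mathcal N_j\le\Theta$.

*Step 1: w.o.p. at most $3\zeta N$ sites are irregular.* By Lemma 2.2(d), w.o.p. all but $2\zeta N$ sites $j$ belong to $\mathcal N_j$ and have a window made of tame sites. Suppose that $\zeta N$ of these sites have $\#\mathcal N_j>\Theta$.

Retain each tame site independently with probability $N^{-\epsilon/2}$. Chernoff's bound shows that some outcome is a set $I$ of at most $2N^{1-\epsilon/2}$ tame sites such that, for all the sites $j$ in question,

$$\frac{\#(I\cap\mathcal N_j)}{\#I}\ge\frac{\Theta}{4N}=\frac14e^{-\lambda+\zeta T}.\tag{7}$$

Fix $r$ with $C_0\beta(r)L\le\zeta/2$. Only $o(N)$ windows lie within distance $r$ of $I$. We can therefore select $k=\lfloor\zeta N/(4L+4r)\rfloor$ of the windows satisfying (7), at distances greater than $r$ from each other and from $I$.

Fix $I$ and these windows. If they were independent, (4) and Markov's inequality would bound the conditional probability of (7), given $x^I$, by $4e^{-\zeta T}$ for each window. By Lemma 2.2(b) and a union bound, the probability of the event we supposed is at most

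$$4^N\,e^{C_0\beta(r)T(kL+2N^{1-\epsilon/2})}\,(4e^{-\zeta T})^k\le e^{-\kappa N\log N}.$$

*Step 2: counting permutations.* Let $\mathcal G$ be the set of $x$ which have at most $3\zeta N$ irregular sites and satisfy

$$g_R(x)\le e^{N\mathcal I+\zeta NT}\prod_jg_R(x^j).$$

By Step 1 and Lemmas 2.2(c) and 2.3, $x\in\mathcal G$ w.o.p.

Let $\mathcal P(y)$ be the set of permutations $\pi$ such that $y\circ\pi\in\mathcal G$ and $\#(\hat E(y)\cap E_\pi)\ge\eta N$. The product $\prod_jg_R(y^j)$ is a probability density invariant under permutations. Hence $\pi\in\mathcal P(y)$ has probability at most

$$\frac{e^{N\mathcal I+\zeta NT}}{N!}\,\sup_y\#\mathcal P(y).\tag{8}$$

Fix $y$ and put $k'=\lceil\eta N/2\rceil$. For $\pi\in\mathcal P(y)$, mark $k'$ sites $j$, not among the first $L$, such that $\{\pi(j-1),\pi(j)\}\in\hat E(y)$. The set of the corresponding ordered pairs can be chosen in at most $\binom{2\#\hat E}{k'}\le C^NN^{\epsilon k'/2}$ ways. There are at most $3^N$ ways to say which sites are marked and which of the others are regular.

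Now reveal $\pi(-n),\dots,\pi(n)$ in order. At a marked site, the value is determined by the preceding one. At an unmarked regular site beyond the first $L$, it lies in a list of at most $\Theta$ values, determined by $y$ and the preceding $L$ values. At most $3\zeta N+L$ sites remain. Thus

$$\#\mathcal P(y)\le C^NN^{\epsilon k'/2}\,\Theta^{N-k'}N^{3\zeta N+L}.$$

Since $N!\ge(N/e)^N$ and $\Theta\ge N^\epsilon$, expression (8) is at most

$$C^Ne^{4\zeta NT}N^{3\zeta N+L-\epsilon k'/2}\le C^NN^{L-\epsilon\eta N/8}.\qquad∎$$

### 3.2 Above the threshold

The observer does not know $R$. The estimator therefore works with a list $\mathcal L\subset\mathcal C$ of candidates. It also uses constants $\rho,L,D,m,\zeta$.

A *path* is an injective map $p:\{1,\dots,m\}\to V_n$. For a candidate $X\in\mathcal L$, set

$$t_p(i,i')=T^{-1}\langle y^{p(i)},X^{i'-i}y^{p(i')}\rangle .$$

This expression is symmetric in $i,i'$. We say that $X$ *accepts* $p$ if

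$$\ell_X\big((y^{p(i-L)},\dots,y^{p(i-1)}),y^{p(i)}\big)\ge(1+\epsilon/2)\log N\qquad(L<i\le m),\tag{9}$$

$$t_p(i,i')\ge|X^{i'-i}|^2-\zeta\qquad(0<|i'-i|\le D).\tag{10}$$

The estimator is computed in three steps.

1. For each $X\in\mathcal L$, give weights $z_p\ge0$ to the accepted paths so as to maximize $\sum_pz_p$, subject to $\sum_{p\ni j}z_p\le1$ for every $j$.
2. Call $X$ *admissible* if this maximum is at least $(1-\eta)N/m$, if $|X^1|\ge\rho$, and if $\|X^0-N^{-1}\sum_jy^j(y^j)^\top\|_1\le\zeta T$. Select an admissible $X$ which maximizes $\mathcal E(X)=\sum_{0<|k|\le D}|X^k|^2$. If there is none, return the empty set.
3. For a pair $e$, let $z(e)$ be the total weight, for the selected $X$, of the paths in which the two elements of $e$ are consecutive. Return $\hat E=\{e:z(e)>1/2\}$.

Condition (9) will confine most accepted paths to a bounded number of small regions of the ring. Condition (10) and the maximization of $\mathcal E$ will fix the order inside these regions, through the following lemma.

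**Lemma 3.2.** *For every $D$ there is a $D'$ with the following property. Let $\mathcal D,\mathcal D'$ be symmetric subsets of $\{-D,\dots,D\}\setminus\{0\}$, both containing $1$. Let $p$ map an interval of integers into the ring, with $n\ge D^2$. Suppose that $k\mapsto p(i+k)-p(i)$ is a bijection from $\mathcal D'$ onto $\mathcal D$ whenever $|i-i_0|\le D'$. Then $p(i_0+1)-p(i_0)=\pm1$.*

*Proof.* In this range the steps $\xi_i=p(i+1)-p(i)$ belong to $\mathcal D$. A sum of at most $D$ of them is the same in $\mathbb Z$ and in $V_n$.

If the lemma were false, a diagonal extraction would give fixed sets $\mathcal D,\mathcal D'$ and a map $p:\mathbb Z\to\mathbb Z$ with the bijection property at every $i$, and with $|\xi_0|\ne1$. Since $\mathcal D$ is symmetric,

$$\sum_{k\in\mathcal D'}\big(p(i+k)-p(i)\big)=0.$$

Thus $\xi_i$ is the average of the $\xi_{i+k}$ over $k\in\mathcal D'$. The sequence $\xi$ attains its maximum and $\pm1\in\mathcal D'$, so $\xi$ is constant by the maximum principle. Then $1\in\mathcal D=\xi_0\mathcal D'$, which forces $|\xi_0|=1$. ∎

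**Proposition 3.3.** *Given $\epsilon,\eta,\rho$, one can choose $L,D,m,\zeta$ and $\zeta_0>0$, independently of $n$, so that the following holds. Suppose that*

$$\mathcal I(R)\ge(1+\epsilon)\log N,\qquad|R^1|\ge2\rho,\qquad\#\mathcal L\le e^N,$$

*and that some $X_\circ\in\mathcal L$ satisfies $\sup_k|X_\circ^k-R^k|\le\zeta_0$. Then w.o.p. $\#(\hat E\,\triangle\,E_\pi)\le12\eta N$.*

*Proof.* The argument applies however ties are broken, so we may take $\pi$ to be the identity and $y=x$. A step of a path is *false* if it differs from $\pm1$.

Choose $L$ so that $\mathcal I^L(R)\ge(1+3\epsilon/4)\log N$. Let $D_0=\#\{d:b_d\ge\rho/4\}$ and $\tau=\rho/(5D_0+5)$. Choose $D\ge1$, and then $\zeta$, so that

$$\sum_{|d|>D}b_d^2+(8D+1)\zeta\le\tau^2,\qquad(1+2/a)A\zeta\le\epsilon/8 .$$

Take $D'$ from Lemma 3.2 and put $\eta'=\eta/(8D'+4)$. The integer $m\ge4D(2D'+1)/\eta$ is fixed in Step 3. The number $\zeta_0$ is chosen last.

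*Step 1: the selected candidate.* Apply Lemma 2.2(c) to $\sum_j\langle x^j,Wx^j\rangle$, where $W$ runs through a $1/2$-net of the symmetric matrices of norm at most $1$. Such a net can be taken with at most $5^{T^2}$ elements. By duality, w.o.p.

$$\Big\|N^{-1}\sum_jx^j(x^j)^\top-R^0\Big\|_1\le\zeta T/2.$$

Consider $X_\circ$ and an arc of the ring, traversed in increasing order. By Lemma 2.2(a), the mean of the left side of (9) is at least $\mathcal I^L(R)-C\zeta_0T$. The mean of the left side of (10) is at least $|X_\circ^{i'-i}|^2-C\zeta_0$.

For small $\zeta_0$, Lemma 2.2(d) shows that w.o.p. $X_\circ$ accepts at least $(1-\eta)N/m$ arcs from a fixed family of $\lfloor N/m\rfloor$ disjoint arcs. So $X_\circ$ is admissible, and $\mathcal E(X_\circ)\ge\mathcal E(R)-\zeta$. The selected candidate therefore satisfies

$$|X^1|\ge\rho,\qquad\|X^0-R^0\|_1\le2\zeta T,\qquad\mathcal E(X)\ge\mathcal E(R)-\zeta.\tag{11}$$

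From now on $X$ is a fixed candidate satisfying (11). A union bound over $\mathcal L$ preserves overwhelming probability.

*Step 2: a deterministic implication.* Call a pair $\{i,i'\}$ with $0<|i-i'|\le D$ *inflated* if $t_p(i,i')$ exceeds its mean by more than $\zeta$. We claim that an accepted path with at most $\eta'm$ inflated pairs has at most $\eta m$ false steps.

Call $i$ *sound* if $D<i\le m-D$ and $i$ belongs to no inflated pair. For a sound $i$, put $d_k=p(i+k)-p(i)$ for $0<|k|\le D$. These are distinct nonzero elements of $V_n$.

The mean of $t_p(i,i+k)$ is $(X^k,R^{d_k})$. Hence (10) gives $(X^k,R^{d_k})\ge|X^k|^2-2\zeta$. Expanding the squares and using (11),

$$\sum_{0<|k|\le D}|X^k-R^{d_k}|^2+\sum_{d\ne0,\ d\notin\{d_k\}}|R^d|^2\le\sum_{d\ne0}|R^d|^2-\mathcal E(X)+8D\zeta\le\tau^2.\tag{12}$$

By the choice of $\tau$, some $s\in[\rho/2,\rho)$ is at distance greater than $\tau$ from all the numbers $|R^d|$. Put

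$$\mathcal D=\{d\ne0:|R^d|>s\},\qquad\mathcal D'=\{0<|k|\le D:|X^k|>s\}.$$

Both sets are symmetric, lie in $[-D,D]$ and contain $1$. By (12), every element of $\mathcal D$ is one of the $d_k$, and $d_k\in\mathcal D$ exactly when $k\in\mathcal D'$. So the bijection property of Lemma 3.2 holds at every sound index.

Every false step is thus within $D'$ of an index which is not sound. The number of false steps is at most $(2D'+1)(2\eta'm+2D)\le\eta m$.

*Step 3: a first moment bound.* Call a site $j$ *good* if it is tame and $g_R(x^j)\le N^{\epsilon/8}g_X(x^j)$. Call a path *misleading* if it is accepted, has only good sites, and has more than $\eta m$ false steps. We show that

$$\sum_p\mathbf P_R(p\text{ is misleading})\le C.\tag{13}$$

For a fixed path and a fixed set of pairs, the sum of the $T\,t_p(i,i')$ is a quadratic form in $mT$ variables, of norm at most $\sum_kb_k$. By Step 2 and Lemma 2.2(c),

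$$\mathbf P_R(p\text{ is misleading})\le2^{mD+1}e^{-\kappa mT},$$

where $\kappa$ does not depend on $m$. Put $\nu_0=L+4L/\epsilon$, and fix $m$ so large that this bound is $O(N^{-\nu_0})$. Then fix $r$ with $C_0\beta(r)Am\le\epsilon/8$.

Call an index $i$ *fresh* if $p(i)$ is at distance greater than $r$ from $p(1),\dots,p(i-1)$. There are $O(N^\nu)$ paths with $\nu$ fresh indices. Those with $\nu\le\nu_0$ therefore contribute $O(1)$ to (13).

For the other paths, let $\mathcal A_i$ be the event that the first $i$ sites are good and that (9) holds up to index $i$. Suppose that $i>L$ is fresh. We separate $p(i)$ from the earlier sites by Lemma 2.2(b), replace its density by $g_X$, and apply (4) to $X$. This gives

$$\mathbf P_R(\mathcal A_i)\le N^{\epsilon/8}N^{\epsilon/8}N^{-1-\epsilon/2}\,\mathbf P_R(\mathcal A_{i-1}).$$

The paths with $\nu>\nu_0$ fresh indices thus contribute

$$O\big(N^{\nu-(\nu-L)(1+\epsilon/4)}\big)=O\big(N^{L-(\nu-L)\epsilon/4}\big)=O(1).$$

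This proves (13).

*Step 4: a small exceptional set.* Suppose that there are $\eta N/(2m^2)$ disjoint misleading paths. A greedy choice gives $k=\lceil\eta N/(2m^3(2r+1))\rceil$ of them at mutual distances greater than $r$. By Lemma 2.2(b) and (13), this has probability at most

$$(CN^{\epsilon/8})^k/k!\le e^{-\kappa N\log N}.$$

By (11) and Lemma 2.2(a), the mean of $\log(g_R(x^j)/g_X(x^j))$ is at most $2\zeta T/a$. By Lemma 2.2(d), w.o.p. at most $\eta N/(2m)$ sites fail to be good.

Let $\mathcal Z$ consist of these sites, together with the sites of a maximal disjoint family of misleading paths. Then w.o.p. $\#\mathcal Z\le\eta N/m$. Every accepted path which avoids $\mathcal Z$ has at most $\eta m$ false steps.

*Step 5: rounding.* The constraints of the linear program give $z(e)\le1$ and $\sum_pz_p\le N/m$. They also show that the paths meeting $\mathcal Z$ have total weight at most $\eta N/m$. Hence

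$$\sum_{e\notin E_\pi}z(e)\le2\eta N.$$

By admissibility, $\sum_ez(e)=(m-1)\sum_pz_p\ge(1-2\eta)N$. It follows that $\sum_{e\in E_\pi}(1-z(e))\le4\eta N$. So $\hat E$ contains at most $4\eta N$ pairs outside $E_\pi$ and misses at most $8\eta N$ pairs of $E_\pi$. ∎

## 4 The stationary regime

We now compute $\mathcal I_T(\hat\mu_n)$ when $\gamma=0$ and $\Lambda$ vanishes outside $V_d^2$ for some $d$. Only a finite-dimensional equal-time recursion has to be assumed stable. The stability of the two-time correlations will follow.

Let $(\xi,\xi')$ be Gaussian with means $c,c'$, variances $q_0,q_0'$ and covariance $r_0$. Put

$$\Phi_1(c,q_0)=\mathbb Ef(\bar\theta+\xi),\qquad\Phi(c,q_0;c',q_0';r_0)=\mathbb E\big[f(\bar\theta+\xi)f(\bar\theta+\xi')\big].$$

For $c\in\mathbb R$ and an even sequence $q=(q_k)_{k\in V_d}$, the equal-time part of the recursion of [7] is

$$F(c,q)=\Big(\bar J\,\Phi_1(c,q_0),\ \Big((\sigma^2+\theta^2)\delta_k+\sum_l\Lambda(k,l)\Phi(c,q_0;c,q_0;q_l)\Big)_{k\in V_d}\Big).$$

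This map is smooth where $|q_l|<q_0$ for all $l\ne0$. That region contains the compact convex set

$$\mathcal K=\Big\{|c|\le|\bar J|,\ \ \sigma^2\le\tilde q\le\sigma^2+\theta^2+\sum|\Lambda|\Big\},$$

which $F$ preserves. With $f_i=\int f^i\,d\mu_I$ for $i=1,2$, the initial point is

$$\bar z=\Big(\bar Jf_1,\ \Big((\sigma^2+\theta^2)\delta_k+\sum_l\Lambda(k,l)\big(f_1^2+(f_2-f_1^2)\delta_l\big)\Big)_{k\in V_d}\Big).$$

**(H3)** $\gamma=0$, $\Lambda$ has finite support, and the iterates of $\bar z$ under $F$ converge to a point $z^*=(c^*,q^*)$ at which $DF$ has spectral radius less than $1$.

Under (H3), put $\phi(r_0)=\Phi(c^*,q_0^*;c^*,q_0^*;r_0)$. On the compact set $\mathcal B=\{r\in\mathbb R^{V_d}:|\tilde r|\le\tilde q^*\}$, define

$$G(r)_k=\theta^2\delta_k+\sum_l\Lambda(k,l)\phi(r_l).$$

The proof of the next lemma uses the positivity of Hermite expansions, a familiar tool for independent weights [4].

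**Lemma 4.1.** *The map $G$ preserves $\mathcal B$, and its iterates converge uniformly to a unique fixed point $r^*$. The sequence $w=q^*-r^*$ satisfies $\tilde w\ge\sigma^2$. For the norm $\|r\|_w=\sup|\tilde r|/\tilde w$, there is a $\kappa_0<1$ such that*

$$\|G(r)-r^*\|_w\le\kappa_0\|r-r^*\|_w\qquad\text{whenever }\|r-r^*\|_w\le1.$$

*Proof.* Mehler's formula gives $\phi(r_0)=\sum_{i\ge0}\phi_ir_0^i$ for $|r_0|\le q_0^*$, with $\phi_i\ge0$. The Fourier series of $G(r)$ is therefore

$$\tilde G(r)(\omega)=\theta^2+\sum_{i\ge0}\phi_i\int\tilde\Lambda(\omega,-\varphi_1-\dots-\varphi_i)\prod_{j=1}^i\tilde r(\varphi_j)\frac{d\varphi_j}{2\pi}.$$

All the kernels are nonnegative, and $\tilde G(q^*)=\tilde q^*-\sigma^2$. Hence $|\tilde G(r)|\le\tilde q^*-\sigma^2$ on $\mathcal B$.

Suppose that $0\le\tilde p\le\tilde q^*$ and $|\tilde r-\tilde p|\le h(\tilde q^*-\tilde p)$, with $h\in[0,1]$. Then $\tilde G(p)\ge0$. Expanding the products around $p$, and then using convexity in $h$, we get

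$$|\tilde G(r)-\tilde G(p)|\le\tilde G\big(p+h(q^*-p)\big)-\tilde G(p)\le h\big(\tilde q^*-\sigma^2-\tilde G(p)\big)\le\kappa_0h\big(\tilde q^*-\tilde G(p)\big),$$

where $\kappa_0=1-\sigma^2/\max\tilde q^*$.

Iterating from $p=0$ and $h=1$ shows that the nested compact sets $G^i(\mathcal B)$ have diameter $O(\kappa_0^i)$. They shrink to the fixed point $r^*=\lim G^i(0)$, which satisfies $0\le\tilde r^*\le\tilde q^*-\sigma^2$. Taking $p=r^*$ gives the last assertion. ∎

The sequence $w$ is the spatial covariance of the part of the potential that fluctuates in time. We set

$$\iota=\frac12\log w_0-\frac1{4\pi}\int_{-\pi}^{\pi}\log\tilde w(\omega)\,d\omega,\qquad\Delta=\phi(q_0^*)-\phi(r_0^*).\tag{14}$$

Thus $e^{2\iota}$ is the ratio of the arithmetic mean of $\tilde w$ to its geometric mean.

**Proposition 4.2.** *Under (H3), $\mathcal I_T(\hat\mu_n)/T\to\iota$ in probability. Moreover, the sequence $X_\circ^k=w_k(\sigma^2+\Delta)^{-1}\mathrm{Id}$ belongs to $\mathcal C$, and $\sup_k|R_U^k-X_\circ^k|\to0$ in probability.*

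*Proof.* Under $\mathbb P_\chi$, the vector $v$ is Gaussian with covariance of norm $O(T)$. For $s,t\ge1$, the averages $N^{-1}\sum_jf(u_t^j)$ and $N^{-1}\sum_jf(u_s^j)f(u_t^{j+l})$ are $O(N^{-1/2})$-Lipschitz functions of $v$. By Gaussian concentration [14], each deviates from its mean by more than $N^{-1/10}$ with probability at most $2e^{-\kappa N^{4/5}/T}$.

Here $\beta(\sqrt N)=0$, so Proposition 2.4 transfers these estimates to the network. By (5), rounding changes the means and covariances by $O(TN^{-2})$, and hence changes $\Phi_1$ and $\Phi$ by $o(N^{-1/10})$. With probability tending to one we thus have, for all $1\le s,t<T$ and $l\in V_d$,

$$\begin{aligned}c_{t+1}&=\bar J\,\Phi_1(c_t,\Sigma^0_{tt})+O(N^{-1/10}),\\ M^l_{s+1,t+1}&=\Phi(c_s,\Sigma^0_{ss};c_t,\Sigma^0_{tt};\Sigma^l_{st})+O(N^{-1/10}).\end{aligned}\tag{15}$$

*Equal times.* The points $z_t=(c_t,(\Sigma^k_{tt})_k)$ lie in $\mathcal K$ and satisfy $z_{t+1}=F(z_t)+O(N^{-1/10})$. Also $z_1\to\bar z$ in probability. By (H3), $F$ is a contraction for a suitable norm on a ball around $z^*$. With probability tending to one, $z_t$ enters this ball after a bounded number of steps and stays there. Therefore

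$$z_t=z^*+O(e^{-\kappa\sqrt T})\qquad(\sqrt T\le t\le T).$$

*Distinct times.* For distinct $s,t\ge\sqrt T$, let $r^{s,t}=(\Sigma^k_{st})_k$. The matrix $\tilde\Sigma(\omega)-\sigma^2\mathrm{Id}$ is positive semidefinite. Its off-diagonal entries are thus controlled by its diagonal ones, which gives $|\tilde r^{s,t}|\le\tilde q^*-\sigma^2/2$.

So $r^{s,t}\in\mathcal B$, and the arguments of $\Phi$ in (15) stay in a compact region where $\Phi$ is smooth. It follows that

$$r^{s+1,t+1}=G(r^{s,t})+O(e^{-\kappa\sqrt T}).$$

By Lemma 4.1 and the uniform continuity of $G$, each of these sequences enters the unit ball around $r^*$ after a bounded number of steps, and is contracted from then on. Consequently, for all $s,t\ge3\sqrt T$,

$$\Sigma^k_{st}=w_k\delta_{st}+r_k^*+O(e^{-\kappa\sqrt T}),\qquad M^0_{st}=\Delta\,\delta_{st}+\phi(r_0^*)+O(e^{-\kappa\sqrt T}).$$

*Determinants.* Call a matrix *negligible* if it is the sum of a matrix of rank $O(\sqrt T)$ and a matrix of norm $o(1)$. The estimates above show that

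$$\tilde\Sigma(\omega)-\tilde w(\omega)\mathrm{Id},\qquad\Sigma^k-w_k\mathrm{Id},\qquad\bar S-(\sigma^2+\Delta)\mathrm{Id}$$

are negligible, uniformly in $\omega$. The eigenvalues of $\tilde\Sigma(\omega)$ and of $\Sigma^0$ lie in $[\sigma^2,CT]$. Weyl's inequalities therefore give

$$\log\det\tilde\Sigma(\omega)=T\log\tilde w(\omega)+o(T),\qquad\log\det\Sigma^0=T\log w_0+o(T).$$

This proves the first assertion.

Up to the error (5), the matrix $R_U^k-X_\circ^k$ equals

$$\bar S^{-1/2}\Big(\Sigma^k-\frac{w_k}{\sigma^2+\Delta}\bar S\Big)\bar S^{-1/2}.$$

It is negligible and has bounded norm, so $|R_U^k-X_\circ^k|\to0$. Taking normalized traces in the inequalities defining $\mathcal C$, and passing to the limit, shows that $X_\circ\in\mathcal C$. ∎

## 5 The reconstruction threshold

We can now answer the question of the introduction. The first theorem places no restriction on $\gamma\in[0,1)$ or on the strength of the coupling.

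**Theorem 5.1.** *Assume (H1) and (2), and let $\epsilon,\eta\in(0,1)$.*

(i) *There is a $\kappa>0$ such that, for large $n$, every estimator with at most $N^{1+\epsilon/3}$ pairs satisfies*

$$\mathbb P\Big(\mathcal I_T(\hat\mu_n)\le(1-\epsilon)\log N,\ \ \#(\hat E\cap E_\pi)\ge\eta N\Big)\le e^{-\kappa N\log N}.$$

(ii) *If (H2) also holds, there is an estimator such that*

$$\mathbb P\Big(\mathcal I_T(\hat\mu_n)\ge(1+\epsilon)\log N,\ \ \#(\hat E\,\triangle\,E_\pi)>\eta N\Big)\longrightarrow0.$$

*Proof.* For (i), equation (6) shows that $\mathcal I(R_U)\le(1-2\epsilon/3)\log N$ on the event considered. Fix a value of $\chi$ with this property. Under $\mathbb P_\chi$, the observed initial conditions are independent of $(\pi,x)$, since $u_0$ is i.i.d. Conditionally on them, $\hat E$ is an estimator in the sense of Section 3. Apply Proposition 3.1 with $2\epsilon/3$, and then Proposition 2.4, whose prefactor is $e^{o(N\log N)}$.

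For (ii), the observer applies (3) and runs the estimator of Section 3.2. We take $\mathcal L=\mathcal R$, the parameters $\epsilon/2$ and $\eta/12$, and the constant $\rho$ of Proposition 2.5. By that proposition and (6), it suffices to consider the values of $\chi$ for which $|R^1|\ge2\rho$ and $\mathcal I(R)\ge(1+\epsilon/2)\log N$. For these, Proposition 3.3 applies with $X_\circ=R$. We conclude again with Proposition 2.4. ∎

Under (H2), the restriction (2) loses nothing. By Proposition 2.5, case (i) applies when $T$ is a small multiple of $\log N$, and case (ii) applies when $T$ is a large multiple. Shorter and longer recordings are then covered, because the observer can always discard the end of a recording.

**Theorem 5.2.** *Assume (H1), (H2) and (H3). Then the constant $\iota$ of (14) is positive. Let $\epsilon,\eta\in(0,1)$, and let $T=T_n$ be any sequence of recording times.*

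(i) *If $T\le(1-\epsilon)\,\iota^{-1}\log N$, every estimator with at most $N^{1+\epsilon/4}$ pairs satisfies $\#(\hat E\cap E_\pi)<\eta N$ with probability tending to one.*

(ii) *If $T\ge(1+\epsilon)\,\iota^{-1}\log N$, some estimator satisfies $\#(\hat E\,\triangle\,E_\pi)\le\eta N$ with probability tending to one. It uses at most $N^C$ operations on real numbers, where $C$ depends on $\epsilon$, $\eta$ and the parameters of the model.*

*Proof.* Propositions 2.5 and 4.2 give $\iota>0$. Since late times can be discarded, we may assume that $T=(1\mp\epsilon)\,\iota^{-1}\log N+O(1)$. Statement (i) then follows from Proposition 4.2 and from Theorem 5.1(i) applied with $3\epsilon/4$.

For (ii), repeat the proof of Theorem 5.1(ii) with the single candidate $X_\circ$ of Proposition 4.2. After normalization, the estimator tests at most $N^m$ paths and solves one linear program with coefficients in $\{0,1\}$. The integer $m$ does not depend on $N$. ∎

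By Markov's inequality, in both theorems the failure probabilities conditional on $J$ tend to zero in probability. The conclusions thus hold for a typical realization of the weights.

Hypothesis (H3) holds at weak coupling. Indeed, if $\gamma=0$, $\Lambda$ has finite support and $|\bar J|+\sum|\Lambda|$ is small enough, then $DF$ has norm less than $1$ on $\mathcal K$ for the supremum norm.

It can also hold at arbitrarily strong coupling. Take

$$f=\tfrac12(1+\tanh),\qquad\gamma=\bar J=\bar\theta=0,\qquad\Lambda(k,l)=\lambda_k\delta_l,$$

with $\lambda$ finitely supported, $\tilde\lambda>0$ and $\lambda_1\neq0$. The recursion reduces to the scalar map

$$F_0(q_0)=\sigma^2+\theta^2+\frac{\lambda_0}4\big(1+\mathbb E\tanh^2(\sqrt{q_0}\,\xi)\big),\qquad\xi\sim\mathcal N(0,1).$$

Since $x\tanh'x\le\tanh x$ for $x\ge0$, we have $0\le q_0F_0'(q_0)<F_0(q_0)$. The bounded map $F_0$ therefore has a unique fixed point, which attracts every orbit. At this point $F_0'<1$, and $F_0'$ is the only possible nonzero eigenvalue of $DF$. So (H3) holds for all such $\lambda$, all $\sigma>0$ and all $\theta$, and $w_k=\sigma^2\delta_k+\lambda_k\Delta$.

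If $\lambda$ is supported on $\{-1,0,1\}$ and $\varrho=w_1/w_0$, formula (14) becomes

$$\iota=-\frac12\log\frac{1+\sqrt{1-4\varrho^2}}2\ >\ -\frac12\log(1-\varrho^2).$$

The right side is the mutual information of two adjacent sites of a Gaussian sequence with covariance $w$. In this example the ring therefore becomes recoverable strictly before the Gaussian information shared by two adjacent neurons reaches $\log N$.

We have not determined the threshold for recovering every adjacent pair. Outside (H3), we do not claim that the critical time is asymptotically deterministic, or that reconstruction takes polynomial time.
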